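\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dm}{d_{\mathcal{M}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Un}{\mathbb{U}_n}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\tr}{\mathrm{T}}

\title{A Short Proof of the Uniform Convergence Rate for
Longitudinal Data on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai, Lin and M\"uller estimate the mean curve of manifold-valued longitudinal
data by local linear Fr\'echet regression. Their main theorem bounds the squared
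uniform error by $O_P\{h^4+\log n/(nmh)+\log n/n\}$, for $n$ subjects, $m$ visits
per subject and bandwidth $h$. We prove this rate from Bernstein's inequality,
Taylor's theorem and one finite net. Increments of the loss are divided by the
distance before the union bound is taken, and the rate then follows from a
quadratic inequality. There is no chaining, no peeling, no preliminary
consistency step and no intermediate minimizer. The argument also gives a
finite-sample tail bound. The printed hypotheses need three repairs, concerning
the noise, smoothness in time and extremely small bandwidths, and we show by
examples that the statement is false if any one of them is omitted. The companion
rate for the covariance function is proved as well.
\end{abstract}

\noindent KEYWORDS: Bernstein's Inequality, Fr\'echet Regression, Functional Data
Analysis, Local Linear Smoothing, Sparse and Irregular Data, Uniform Convergence.

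\section{Introduction}

When each subject in a study is seen only a few times, the mean curve is
estimated by smoothing the pooled observations. For real-valued data,
\citet{LH10} and \citet{ZW16} found the uniform rate of the local linear smoother
across sparse and dense designs. \citet{DLM18}, henceforth DLM, carried this rate
over to responses on a Riemannian manifold, using the local Fr\'echet regression
of \citet{PM19}. This is their Theorem~1, on which their result for the covariance
function rests. Our numbering and comments refer to the arXiv version; the journal
version is \citet{DLM21}.

On a manifold the estimator is defined only as a minimizer, and a uniform bound on
the error of the criterion yields only the square root of the desired rate. DLM
overcome this by the standard route of $M$-estimation. They introduce the
minimizer of a smoothed population criterion and prove two consistency statements
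and two quadratic growth bounds. They then bound an entropy integral, derive a
localized maximal inequality, and sum over dyadic shells, a step known as peeling.
Several of these steps are referred to arguments in \citet{PM19} and \citet{ZW16}.

Related results have appeared since. \citet{SLY22} obtain uniform rates without an
ambient space, for data in a geodesically convex set. For independent responses in
metric spaces, \citet{CM22} and \citet{IJ26} prove uniform rates by empirical
process methods, and \citet{Sch22} proves risk bounds by peeling. \citet{CL26} use
localized chaining and peeling for a local constant estimator under spatial
dependence. \citet{CH26} determine minimax uniform rates for longitudinal data,
using a piecewise polynomial estimator and a loss that is strongly convex in a
chart.

This note makes three contributions.

(1) We give a short, self-contained proof of the rate for the mean curve. Let $x$
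be the desired size of the stochastic error. The centered difference between the
losses at $p$ and $q$, divided by $\dm(p,q)+x$, is bounded and is Lipschitz in
$(p,q)$ with a constant of order $1/x$. One union bound therefore controls it for
all pairs, near or far, at the price of a logarithm that the rate already
contains. The estimation error $\rho$ then satisfies
\[
c\rho^2\le h^2\rho+x(\rho+x),
\]
which is the theorem. The empirical criterion is never differentiated, so the
observations may meet the cut locus and the negative local linear weights cause no
difficulty. The whole argument consists of the proof of Theorem~\ref{thm:mean} and
Lemmas~\ref{lem:conc} and~\ref{lem:growth}.

(2) We make the hypotheses explicit. Read literally, Theorem~1 of DLM is false.
Its proof uses two properties that do not follow from the printed conditions, and
extremely small bandwidths must be excluded. Section~\ref{sec:theory} states the
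repairs, and Section~\ref{sec:ex} gives a counterexample for each. The estimator
and the rate are unchanged.

(3) We derive the covariance rate, Theorem~2 of DLM, by the same elementary tools.

The ingredients are classical. Dividing an empirical process by a distance plus a
small constant is a familiar device; see \citet{Pol85}, \citet{vdG00} and
\citet{MN06}. Such weighted processes are usually bounded by peeling, and our
observation is that here one net is enough. Splitting the criterion, rather than
the estimator, into a bias part and a stochastic part follows \citet{Sch22}.
Bernstein's inequality on a grid is the usual tool in the Euclidean case
\citep{LH10,ZW16}.

\section{Methodology}

\subsection{Statistical Model}

We recall the setting of DLM. Let $\M\subset\mathbb{R}^D$ be a connected, complete
Riemannian submanifold of dimension $d$, with geodesic distance $\dm$. For an
$\M$-valued process $X$ on $\T$, put $M(p,t)=\E\dm^2(p,X(t))$ and let $\mu(t)$
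minimize $M(\cdot,t)$. Set $L(t)=\Log_{\mu(t)}X(t)\in\mathbb{R}^D$ and
$\Gamma(s,t)=\E\{L(s)L(t)^{\tr}\}$.

The $n$ subjects are independent, and subject $i$ carries a copy $X_i$ of $X$. We
observe
\[
(T_{ij},Y_{ij}),\qquad
Y_{ij}=\Exp_{\mu(T_{ij})}\{L_i(T_{ij})+\varepsilon_{ij}\},\qquad j=1,\dots,m.
\]
The pairs $(T_{ij},\varepsilon_{ij})$ are i.i.d.\ and independent of the $X_i$.
The time $T_{ij}$ has density $f$, and given $T_{ij}$ the noise $\varepsilon_{ij}$
is a centered tangent vector at $\mu(T_{ij})$. As in the theorems of DLM, all
subjects have the same number $m$ of visits, which may depend on $n$. For a
generic observation $(T,Y)$, define
\[
F(p,t)=\E\{\dm^2(p,Y)\mid T=t\}.
\]

\subsection{Estimation}

For a function $\psi(s,y)$ write $\Pn\psi=(nm)^{-1}\sum_{i,j}\psi(T_{ij},Y_{ij})$
and $\E\psi=\E\psi(T,Y)$. Given a kernel $K$ and a bandwidth $h=h_\mu$, put, for
$k=0,1,2$,
\[
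\kappa_{kt}(s)=\frac1hK\Big(\frac{s-t}{h}\Big)\Big(\frac{s-t}{h}\Big)^k,\qquad
S_k=\Pn\kappa_{kt},\qquad
\hat\omega_t=\frac{S_2\kappa_{0t}-S_1\kappa_{1t}}{S_0S_2-S_1^2}.
\]
These are the local linear weights. Whenever the denominator is nonzero,
\begin{equation}\label{eq:repro}
\Pn\hat\omega_t=1,\qquad \Pn\{\hat\omega_t(T)(T-t)\}=0.
\end{equation}
The estimate $\hat\mu(t)$ is any minimizer over $p\in\M$ of
\[
Q_n(p,t)=\Pn\{\hat\omega_t(T)\,\dm^2(p,Y)\}.
\]

For $m\ge2$, let $\hat Z_{ij}=\Log_{\hat\mu(T_{ij})}Y_{ij}$. Fit an affine function
of $(T_{ij}-s,T_{il}-t)$ to the matrices $\hat Z_{ij}\hat Z_{il}^{\tr}$, $j\ne l$,
by least squares with weights $\kappa_{0s}(T_{ij})\kappa_{0t}(T_{il})$ and
bandwidth $h_\Gamma$. The intercept is $\hat\Gamma(s,t)$. For equal numbers of
visits, the three weighting schemes of DLM all reduce to these estimators.

\section{Asymptotic Properties}\label{sec:theory}

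The first three conditions keep the labels of DLM.
\begin{itemize}
\item[(M0)] $\T=[0,1]$, and $\M$ is bounded for $\dm$, hence compact.
\item[(K0)] $K$ is a symmetric probability density, Lipschitz on $[-1,1]$ and zero
elsewhere.
\item[(L1)] $f$ is bounded above and away from zero on $\T$.
\end{itemize}
Here (M0) is stated in the form in which DLM use it in their Lemmas~3 and~6, and
(L1) omits their requirement that $f$ be twice differentiable.

DLM further assume that $\mu$ is unique (X0); that almost surely, for all $t$,
$X(t)$ has distance at least $\epsilon_0>0$ from the cut locus of $\mu(t)$ (X1);
that the paths of $X$ are $C^2$ (X2); that $\hat\mu$ and its population version
$\tilde\mu$ exist and are unique (L0); and that the Hessian of $M(\cdot,t)$ at
$\mu(t)$ is uniformly positive definite (L2). We do not need (L0). The others
serve to supply the following properties of $F$.
\begin{itemize}
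\item[(F0)] $F$ is continuous, and $\mu(t)$ is the only minimizer of $F(\cdot,t)$.
\item[(F1)] On a neighborhood of the graph $\{(\mu(t),t):t\in\T\}$, the
derivatives $\partial_p^2F$ and $\partial_p^a\partial_t^bF$, $a\le1$, $b\le2$,
exist and are continuous.
\item[(F2)] For each $t$, the Hessian of $F(\cdot,t)$ at $\mu(t)$ is positive
definite.
\end{itemize}

These conditions ask no more than the proof in DLM uses. That proof sets $F=M$ in
its Lemma~3. In its Lemmas~3 and~4 it differentiates $M$ twice in $t$ and twice in
$p$, with uniform bounds. Granting these two steps, (F0) is (X0), (F2) is (L2), and
(F1) is a local form of the smoothness used there. Neither step follows from the
printed conditions; see Sections~\ref{ex:noise} and~\ref{ex:smooth}.
Lemma~\ref{lem:bridge} shows that the printed conditions do imply (F0)--(F2) when
they are imposed on the noisy process and its derivatives in (X2) satisfy a moment
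bound.

The bandwidth conditions are as follows.
\begin{itemize}
\item[(H0)] $\log(1/h)=O(\log n)$ for each bandwidth $h$ in use.
\item[(H1)] $h_\mu\to0$ and $\log n/(nmh_\mu)\to0$.
\item[(H2)] $h_\Gamma\to0$ and $\log n/(nm^2h_\Gamma^2)\to0$.
\end{itemize}
Conditions (H1) and (H2) are taken from DLM. They imply (H0) whenever $m$ grows at
most polynomially in $n$. For faster growth, (H0) can be weakened, as shown in the
remark after Lemma~\ref{lem:conc}, but Section~\ref{ex:band} shows that it cannot
be dropped.

\begin{thm}\label{thm:mean}
Assume (M0), (K0), (L1) and (F0)--(F2). There are constants $c_0,C>0$ such that the
following holds for all $n,m\ge1$ and $h_\mu,x\in(0,c_0]$. Outside an event of
probability at most
\begin{equation}\label{eq:prob}
(xh_\mu)^{-C}\exp\{-n\min(1,mh_\mu)\,x^2\},
\end{equation}
the weights $\hat\omega_t$ are defined for all $t$, and
$\sup_{t\in\T}\dm(\hat\mu(t),\mu(t))\le C(h_\mu^2+x)$. In particular, under (H0)
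and (H1),
\begin{equation}\label{eq:rate}
\sup_{t\in\T}\dm^2(\hat\mu(t),\mu(t))
=O_P\Big(h_\mu^4+\frac{\log n}{nmh_\mu}+\frac{\log n}{n}\Big).
\end{equation}
\end{thm}

Display \eqref{eq:rate} is the conclusion of Theorem~1 of DLM. The bandwidth
$h_\mu=\max[\{\log n/(nm)\}^{1/5},(\log n/n)^{1/4}]$ satisfies (H0) and (H1) for
every sequence $m$. It gives a uniform error of order
$\{\log n/(nm)\}^{2/5}+(\log n/n)^{1/2}$, which covers their sparse, intermediate
and dense regimes.

For the covariance function, the proof in DLM differentiates the logarithm at the
noisy observations and then applies a Euclidean smoothing theorem with target
$\Gamma$. We record what this requires.
\begin{itemize}
\item[(G0)] Almost surely, $Y$ has distance at least $\epsilon_0>0$ from the cut
locus of $\mu(T)$, and $\Log_{\mu(T)}Y=L(T)+\varepsilon$. The function $\Gamma$ is
$C^2$ on $\T^2$.
\end{itemize}

\begin{thm}\label{thm:cov}
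Assume (M0), (K0), (L1), (F0)--(F2), (G0), (H0)--(H2) and $m\ge2$. Then, in the
Frobenius norm,
\[
\sup_{s,t\in\T}\|\hat\Gamma(s,t)-\Gamma(s,t)\|^2
=O_P\Big(h_\mu^4+h_\Gamma^4+\frac{\log n}{nmh_\mu}+\frac{\log n}{n}
+\frac{\log n}{nm^2h_\Gamma^2}\Big).
\]
\end{thm}

DLM list one more term, $\log n/(nmh_\Gamma)$. It is the geometric mean of the last
two, so the rates agree.

\section{Counterexamples}\label{sec:ex}

The examples are not needed for the proofs. In each, $\M$ is the circle
$\mathbb{R}/2\pi\mathbb{Z}$, $f\equiv1$ and $K(u)=(1-|u|)_+$. In each, the first
step of the proof of Theorem~\ref{thm:mean}, applied to the times alone, shows that
with probability tending to one the weights exist and
$\sup_t\Pn|\hat\omega_t|\le C$.

All responses will lie within a small distance $a$ of a point $y_0$. Then
$|Q_n(p,t)-\dm^2(p,y_0)|\le2\pi aC$, so for small $a$ every minimizer lies in the
arc $(y_0-1,y_0+1)$. On that arc $Q_n(\cdot,t)$ is a monic quadratic. Hence
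$\hat\mu(t)$ is unique and equals $\Pn(\hat\omega_tY)$, and the same argument
applies to $\tilde\mu$. Each example thus satisfies all printed conditions of
Theorem~1 of DLM. Here we read (L0) for $\hat\mu$ as holding with probability
tending to one, since a kernel window is empty with positive probability.

\subsection{Noise Can Move the Mean}\label{ex:noise}

Take $m=1$, $h_\mu=n^{-1/5}$, $X\equiv0$, and $\varepsilon=\pm(\pi-a)$ with equal
probabilities. Then $\mu\equiv0$, but the responses lie within $a$ of $y_0=\pi$. So
$\hat\mu$ stays within distance $1$ of $\pi$ and is inconsistent. Condition (F0)
fails.

\subsection{Smooth Paths Can Have a Rough Mean}\label{ex:smooth}

Take $m=1$, $h=h_\mu=n^{-1/5}$, no noise, and $X(t)=ae^{-\zeta t}$, where $\zeta$ is
the positive stable variable with $\E e^{-\zeta t}=e^{-\sqrt t}$. The paths are
smooth, but $\mu(t)=ae^{-\sqrt t}$. By Chebyshev's inequality, the kernel averages
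that make up $\hat\mu(0)$ are within $O_P\{(nh)^{-1/2}\}=O_P(h^2)$ of their means.
Therefore
\[
\hat\mu(0)=\int_0^1(1-u)(6-12u)\,\mu(hu)\,du+O_P(h^2)
=\mu(0)-\frac{8a}{35}\sqrt h+O_P(h).
\]
The squared error has order $n^{-1/5}$, whereas \eqref{eq:rate} asserts
$n^{-4/5}\log n$. Condition (F1) fails.

\subsection{There Can Be Too Many Windows}\label{ex:band}

Take $m=\lceil e^{\beta n}\rceil$ and $h_\mu=1/m$, so that (H1) holds. Choose
$\beta>0$ so small that \eqref{eq:prob}, for the model $Y\equiv0$ and $x=c_0$, tends
to zero. This secures the bound on the weights. Next choose $\theta\in(0,1)$ with
$(1-\theta)^5>e^{-\beta}$. Let $X\equiv0$, and let $\varepsilon$ equal $a\theta$
with probability $1-\theta$ and $-a(1-\theta)$ otherwise.

There are $\lfloor m/2\rfloor$ nonoverlapping windows of length $2h_\mu$, and fewer
than $m/5$ of them contain more than $5n$ of the $nm$ times. Given the times, each
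of the others contains only the response $a\theta$ with probability at least
$(1-\theta)^{5n}$, independently. Since $m(1-\theta)^{5n}\to\infty$, some window
does so with probability tending to one. At its center $\hat\mu=a\theta$, while
$\mu\equiv0$. Here (F0)--(F2) hold and (H0) fails.

\section*{Appendix}

The letters $c$ and $C$ denote positive constants that depend only on the model and
the kernel and may change from line to line. We write $R$ for the diameter of $\M$.
Bernstein's inequality \citep[Chapter~2]{BLM13} is used in the following form. If
$\xi_1,\dots,\xi_\nu$ are independent, $|\xi_i|\le b$ and $\E\xi_i^2\le v$, then for
$z>0$
\begin{equation}\label{eq:bern}
\Pr\Big\{\Big|\frac1\nu\sum_{i=1}^\nu(\xi_i-\E\xi_i)\Big|>z\Big\}
\le2\exp\Big(-\frac{\nu z^2}{2v+2bz}\Big).
\end{equation}

\subsubsection*{Proofs of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Write $h=h_\mu$. For $p,q\in\M$ define the centered loss and its normalized
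increment by
\begin{equation}\label{eq:g}
e_p(s,y)=\dm^2(p,y)-F(p,s),\qquad g_{pq}=\frac{e_p-e_q}{\dm(p,q)+x}.
\end{equation}
By Lemma~\ref{lem:conc}, outside an event of probability at most \eqref{eq:prob},
\begin{equation}\label{eq:event}
|(\Pn-\E)(\kappa_{kt}\,g)|\le Cx
\quad\text{for all } t\in\T,\ k\le2,\ g\in\{1\}\cup\{g_{pq}:p,q\in\M\}.
\end{equation}
We assume \eqref{eq:event} and argue deterministically.

\emph{The weights.} For $h\le1/2$, the set of $u$ with $t+hu\in\T$ contains $[0,1]$
or $[-1,0]$. Hence the matrix $(\E\kappa_{k+l,t})_{k,l=0,1}$ dominates $\inf f$ times
one of the two fixed positive definite matrices
$(\int_0^1(\pm u)^{k+l}K(u)\,du)_{k,l=0,1}$. Its entries are bounded by $\sup f$. If
$c_0$ is small, \eqref{eq:event} with $g=1$ therefore gives $|S_k|\le C$ and
$S_0S_2-S_1^2\ge c$. Thus $\hat\omega_t$ is a combination of $\kappa_{0t}$ and
$\kappa_{1t}$ with bounded coefficients. We have $|\kappa_{1t}|\le\kappa_{0t}$, and
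$\E(\kappa_{kt}g_{pq})=0$ by conditioning on $T$. So for all $t,p,q$,
\begin{equation}\label{eq:w}
\Pn|\hat\omega_t|\le C,\qquad |\Pn(\hat\omega_t\,g_{pq})|\le Cx.
\end{equation}

\emph{The basic inequality.} Fix $t$, and put $p=\hat\mu(t)$, $q=\mu(t)$,
$\rho=\dm(p,q)$ and $\Delta(s)=F(p,s)-F(q,s)$. Since $p$ minimizes $Q_n(\cdot,t)$,
\begin{equation}\label{eq:basic}
0\ge Q_n(p,t)-Q_n(q,t)=\Pn(\hat\omega_t\Delta)+(\rho+x)\,\Pn(\hat\omega_t\,g_{pq}).
\end{equation}

\emph{The bias.} Let $c_1$ and $\eta$ be as in Lemma~\ref{lem:growth}, so that
$\Delta(t)\ge c_1\rho^2$, and take $c_0\le\eta$. If $\rho\le\eta$, that lemma gives
$|\Delta''(s)|\le C\rho$ for $|s-t|\le h$. Taylor's theorem, \eqref{eq:repro} and
\eqref{eq:w} then yield
\[
|\Pn(\hat\omega_t\Delta)-\Delta(t)|\le Ch^2\rho .
\]
If $\rho>\eta$, the left side is at most $C\sup_{|s-t|\le h}|\Delta(s)-\Delta(t)|$. By
uniform continuity of $F$, this is at most $c_1\eta^2/2\le c_1\rho^2/2$ when $c_0$ is
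small. In both cases $\Pn(\hat\omega_t\Delta)\ge c_1\rho^2/2-Ch^2\rho$.

\emph{Conclusion.} Inserting this bound and \eqref{eq:w} in \eqref{eq:basic} gives
\[
\tfrac12c_1\rho^2\le Ch^2\rho+Cx(\rho+x).
\]
Either $\rho\le x$, or $\rho+x<2\rho$ and we may divide by $\rho$. In both cases
$\rho\le C(h^2+x)$, with $C$ independent of $t$.

For \eqref{eq:rate}, take $x^2=A\log n/\{n\min(1,mh)\}$ with a constant $A\ge1$. Then
$x\to0$ by (H1), and $x\ge n^{-1/2}$ for $n\ge3$. By (H0), \eqref{eq:prob} is at most
$n^{C-A}$ with $C$ independent of $A$. Choose $A>C$.
\end{proof}

Theorem~\ref{thm:cov} and Lemma~\ref{lem:bridge} use two standard facts
\citep[Chapter~10]{Lee18}. On a compact manifold the cut time is continuous on the
unit tangent bundle, and $\Exp_p$ maps the open set of vectors shorter than their
cut time diffeomorphically onto the complement of the cut locus of $p$. It follows
that the distance $\chi(p,y)$ from $y$ to the cut locus of $p$ is continuous, and
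that $\Log_py$ and $\dm^2(p,y)$ are smooth on $\{\chi>0\}$. Their derivatives are
bounded on the compact set $\{\chi\ge\epsilon_0/2\}$. By uniform continuity there is
$\eta_0>0$ such that
\begin{equation}\label{eq:cut}
\chi(q,y)\ge\epsilon_0\ \text{ and }\ \dm(p,q)\le\eta_0
\quad\text{imply}\quad \chi(p,y)\ge\epsilon_0/2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Write $h=h_\Gamma$ and $r^2=\{1+(mh)^{-2}\}\log n/n$, so that $r\to0$. Let $\Un$
denote the average over all subjects and all ordered pairs $(T,Y),(T',Y')$ of
distinct visits of the same subject. Put $Z=\Log_{\mu(T)}Y$ and
$\hat Z=\Log_{\hat\mu(T)}Y$, and likewise with primes. By (G0),
$\E(ZZ'^{\tr}\mid T,T')=\Gamma(T,T')$.

Consider the $3\times3$ design matrix of the fit, with regressors $1$, $(T-s)/h$ and
$(T'-t)/h$. Its mean is bounded and uniformly positive definite, because the
rescaled window contains a quadrant of $[-1,1]^2$. By Lemma~\ref{lem:pairs} with
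$g=1$, the matrix is uniformly within $o_P(1)$ of its mean. Hence, with probability
tending to one, $\hat\Gamma(s,t)=\Un(w_{st}\hat Z\hat Z'^{\tr})$, where $w_{st}$ is a
combination of the functions $\kappa_{ks}(T)\kappa_{lt}(T')$, $k+l\le1$, with bounded
coefficients. These weights reproduce affine functions and satisfy
$\Un|w_{st}|\le C$. Now
\begin{align*}
\hat\Gamma(s,t)-\Gamma(s,t)
={}&\Un\{w_{st}(\hat Z\hat Z'^{\tr}-ZZ'^{\tr})\}
+\Un[w_{st}\{ZZ'^{\tr}-\Gamma(T,T')\}]\\
&+\Un[w_{st}\{\Gamma(T,T')-\Gamma(s,t)\}].
\end{align*}
Uniformly in $(s,t)$, the third term is $O(h^2)$ by Taylor's theorem, and the second
is $O_P(r)$ by Lemma~\ref{lem:pairs} applied to each entry. For the first, let
$\rho_n=\sup_t\dm(\hat\mu(t),\mu(t))$. By Theorem~\ref{thm:mean}, $\rho_n\le\eta_0$
with probability tending to one. Then \eqref{eq:cut}, applied along a minimizing
geodesic from $\mu(T)$ to $\hat\mu(T)$, gives $\|\hat Z-Z\|\le C\rho_n$. As
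$\|Z\|,\|\hat Z\|\le R$, the first term is $O(\rho_n)$, and \eqref{eq:rate} gives the
result.

For $s=t$, DLM constrain the slopes to be symmetric and the intercept to be positive
semidefinite. Minimizing over the slopes first shows that this projects
$\hat\Gamma(t,t)$ onto the positive semidefinite cone. That cone is convex and
contains $\Gamma(t,t)$, so the error does not increase.
\end{proof}

\subsubsection*{Technical Lemmas}

\begin{lem}\label{lem:conc}
Assume (M0), (K0) and (L1), and let $h=h_\mu$ and $x$ lie in $(0,1/2]$. Then
\eqref{eq:event} holds outside an event of probability at most \eqref{eq:prob}.
\end{lem}

\begin{proof}
The triangle inequality gives $|\dm^2(p,y)-\dm^2(q,y)|\le2R\,\dm(p,q)$, and so
$|e_p-e_q|\le4R\,\dm(p,q)$. By \eqref{eq:g}, $|g_{pq}|\le4R$, and $g_{pq}$ is
Lipschitz in each of $p$ and $q$ with constant $8R/x$. In particular, every function
$\psi=\kappa_{kt}g$ in \eqref{eq:event} satisfies
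\begin{equation}\label{eq:env}
|\psi(s,y)|\le Ch^{-1}\,1\{|s-t|\le2h\}.
\end{equation}

Fix a function $\psi$ with this bound. Since $T$ is independent of $X$ and $f$ is
bounded, $\E(|\psi|\mid X)\le C$ and $\E(\psi^2\mid X)\le C/h$. Let
$\bar\psi=n^{-1}\sum_i\E\{\psi(T_{i1},Y_{i1})\mid X_i\}$. Given $X_1,\dots,X_n$, the
$nm$ terms of $\Pn\psi$ are independent and $\Pn\psi$ has mean $\bar\psi$, so
\eqref{eq:bern} applies with $b=v=C/h$. It applies again to the $n$ terms of
$\bar\psi$, with $b=v=C$. Taking $z$ to be a large multiple of $x$, we obtain
\begin{equation}\label{eq:two}
\Pr(|\Pn\psi-\bar\psi|>Cx)\le2e^{-nmhx^2},\qquad
\Pr(|\bar\psi-\E\psi|>Cx)\le2e^{-nx^2}.
\end{equation}

Let $\delta=(xh)^2$. As $\M$ is a compact manifold, $\T\times\M^2$ has a $\delta$-net
with at most $C\delta^{-2d-1}$ points. Apply \eqref{eq:two} at all of them. Since
$xh\le1/4$, the union bound is at most \eqref{eq:prob}. If $K(\pm1)=0$, moving
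$(t,p,q)$ to the nearest net point changes $\psi$ pointwise by at most
$C\delta\{h^{-2}+(xh)^{-1}\}\le Cx$, which proves \eqref{eq:event}.

If $K$ jumps at $\pm1$, the change has the extra term
$Ch^{-1}1\{\,\bigl||s-t'|-h\bigr|\le\delta\}$, where $t'$ is the time of the net
point. This function satisfies \eqref{eq:env} at $t'$ and has mean at most
$C\delta/h\le Cx$, so it suffices to include it in the union bound.
\end{proof}

\begin{rem}
Suppose that $s\mapsto\E\{\dm^2(p,Y)\mid X,T=s\}$ is Lipschitz, uniformly in $p$, with
an integrable constant. Then \eqref{eq:rate} holds with (H0) weakened to
$\log(1/h)=O\{(1+mh)\log n\}$. Indeed, the choice of $x$ in the proof of
Theorem~\ref{thm:mean} gives $nmhx^2=A\max(1,mh)\log n$, so the first bound in
\eqref{eq:two} still survives the union bound for large $A$. The difference
$\bar\psi-\E\psi$ vanishes when $\psi$ depends on time only. For
$\psi=\kappa_{kt}g_{pq}$ it is at most $C\sup|\gamma|$ in absolute value, where
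$\gamma(s,p,q)=n^{-1}\sum_i\E\{g_{pq}(s,Y_{i1})\mid X_i,T_{i1}=s\}$. This is an average
of bounded, centered, independent variables, with Lipschitz constant $O_P(x^{-2})$.
Applying \eqref{eq:bern} on an $x^4$-net, whose size is polynomial in $n$, gives
$\sup|\gamma|\le Cx$ with probability tending to one.
\end{rem}

\begin{lem}\label{lem:growth}
Assume (M0) and (F0)--(F2). For $p\in\M$ and $t\in\T$, put $\rho=\dm(p,\mu(t))$ and
$\Delta(s)=F(p,s)-F(\mu(t),s)$. There are $c_1,\eta,C>0$, independent of $p$ and $t$,
such that
\[
\Delta(t)\ge c_1\rho^2,\qquad\text{and}\qquad
|\Delta''(s)|\le C\rho\ \text{ if }\rho\le\eta\text{ and }|s-t|\le\eta .
\]
\end{lem}

\begin{proof}
By (F0), the graph of $\mu$ is the closed set $\{(p,t):F(p,t)=\min_qF(q,t)\}$. It is
therefore compact, and $\mu$ is continuous. For small $\eta$, its closed
$\eta$-neighborhood in the maximum metric lies in the neighborhood of (F1). On it the
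derivatives in (F1) are bounded and, by (F2), the Hessian in $p$ is bounded below by
some $2c>0$.

Let $\rho\le\eta$ and $|s-t|\le\eta$, and follow a unit-speed minimizing geodesic from
$\mu(t)$ to $p$. Along it, $F(\cdot,t)$ has initial derivative zero and second
derivative at least $2c$, so $\Delta(t)\ge c\rho^2$. Also $\partial_s^2F(\cdot,s)$ has
a bounded derivative along it, so $|\Delta''(s)|\le C\rho$. On the compact set of
pairs $(p,t)$ with $\rho\ge\eta$, the function $\Delta(t)/\rho^2$ is continuous and
positive, hence bounded away from zero.
\end{proof}

The two remaining lemmas are not used in the proof of Theorem~\ref{thm:mean}.

\begin{lem}\label{lem:bridge}
Assume (M0). Suppose that for each $t$ the law of $Y$ given $T=t$ is that of
$\tilde X(t)$, where the process $\tilde X$ has mean curve $\mu$, satisfies
(X0)--(X2) and (L2), and has
$\E\sup_t\{\|\tilde X'(t)\|^2+\|\tilde X''(t)\|\}<\infty$. Then (F0)--(F2) hold.
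Without noise, one takes $\tilde X=X$.
\end{lem}

\begin{proof}
The function $F(p,t)=\E\dm^2(p,\tilde X(t))$ is continuous by dominated convergence.
So (X0) gives (F0), and $\mu$ is continuous as in Lemma~\ref{lem:growth}. On the open
set $\{(p,t):\dm(p,\mu(t))<\eta_0\}$, (X1) and \eqref{eq:cut} give
$\chi(p,\tilde X(t))\ge\epsilon_0/2$. By the chain rule, the derivatives of
$\dm^2(p,\tilde X(t))$ listed in (F1) are continuous there and bounded by
$C\{1+\|\tilde X'(t)\|^2+\|\tilde X''(t)\|\}$. Differentiation under the expectation
gives (F1), and (F2) is (L2).
\end{proof}

\begin{lem}\label{lem:pairs}
Assume (M0), (K0), (L1), (H0), (H2) and $m\ge2$. In the notation of the proof of
Theorem~\ref{thm:cov}, for each bounded measurable $g(T,Y,T',Y')$ and $k,l\le2$,
\[
\sup_{s,t\in\T}\bigl|(\Un-\E)\{\kappa_{ks}(T)\kappa_{lt}(T')\,g\}\bigr|=O_P(r).
\]
\end{lem}

\begin{proof}
Put $\lambda=mh$ and fix $\psi$ with $|\psi|\le Ch^{-2}1\{|T-s|\le2h,\ |T'-t|\le2h\}$.
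Let $V_i$ be the average of $\psi$ over the pairs of subject $i$. For $\nu=2,3,4$, the
expansion of $V_i^2$ has at most $Cm^\nu$ products that involve $\nu$ distinct visits,
each with mean at most $Ch^{\nu-4}$. Hence $\E V_i^2\le v:=C(1+\lambda^{-2})$.

Let $J_i$ count the visits of subject $i$ within $2h$ of $s$ or $t$. It is binomial
with mean at most $C_1\lambda$, and $|V_i|\le CJ_i^2/\lambda^2$. For a constant
$A\ge8$ and $J=\lceil A+eC_1\lambda n^{1/8}\rceil$,
\[
\Pr(J_i\ge J)\le(eC_1\lambda/J)^J\le n^{-A/8}.
\]
By the Cauchy--Schwarz inequality, replacing $V_i$ by $V_i1\{J_i<J\}$ changes its mean
by at most $(v/n)^{1/2}\le Cr$. The truncated variable is bounded by
$b=C_A(\lambda^{-2}+n^{1/4})$, where $C_A$ depends on $A$. We have $br=o(v)$, because
$r\to0$ and $n^{1/4}r=o(v^{1/2})$. So \eqref{eq:bern} with $z=Ar$ gives, for large $n$,
\[
\Pr\{|(\Un-\E)\psi|>(A+C)r\}\le2n^{-cA^2}+n^{1-A/8},
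\]
with $c$ and $C$ independent of $A$.

A grid in $\T^2$ of mesh $\delta=h^3/n$ has polynomial size by (H0), so the union bound
over it tends to zero for large $A$. Moving $(s,t)$ to the grid changes the function in
the lemma by at most $C\delta h^{-3}\le Cr$. If $K$ jumps at $\pm1$, the extra term is
$Ch^{-2}$ times the indicator of the $\delta$-neighborhood of the boundary of the
window. It has mean at most $C\delta/h\le Cr$ and is included in the union bound as in
Lemma~\ref{lem:conc}.
\end{proof}

\end{document}
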